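\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PerDL}{\mathsf{PerDL}}
\newcommand{\PerKF}{\mathsf{PerKF}}
\newcommand{\ext}[1]{{\textstyle\bigwedge^{#1}}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{Personalized Dictionary Learning without Sparsity:\\ How Many Covariance Matrices Determine the Global Atoms?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textit{personalized dictionary learning} ($\PerDL$), each of $N$ clients generates data in $\R^d$ from $r^g$ shared global atoms and $r^l\ge1$ local atoms of its own. The known guarantees presuppose that every client can already approximate its dictionary alone. We ask what can be learned when no client can identify even one atom. Our codes are merely uncorrelated, so they may be dense and Gaussian, and each client reports only a covariance matrix. For complete dictionaries, we prove that the global dictionary is generically identifiable if and only if $N(r^g-1)>2(d-1)$. For overcomplete dictionaries with $r^l<d$, finitely many clients suffice if and only if $r^g<\binom{d-r^l+1}{2}$, and we determine their number up to an absolute constant. Finally, we give a spectral algorithm that needs one round of communication and no initialization. In the complete case, it recovers the global dictionary from a constant number of clients whenever the global atoms form a fixed fraction larger than $2/3$.
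\end{abstract}

\section{Introduction}
Dictionary learning represents signals $y\in\R^d$ as $y=Dx$, where the columns of $D$ are called \textit{atoms} and $x$ is the \textit{code}. \citet{liang} introduced a personalized version, in which the signals of client $i$ take the form
\begin{equation}\label{eq:model}
y=D^{g*}x^g+D_i^{l*}x^l,\qquad D^{g*}\in\R^{d\times r^g},\quad D_i^{l*}\in\R^{d\times r^l},\qquad i=1,\dots,N.
\end{equation}
The \textit{global} dictionary $D^{g*}$ is common to all clients. The \textit{local} dictionaries $D_i^{l*}$ differ between clients and need not be orthogonal to it. Their algorithm $\mathsf{PerMA}$ first lets each client estimate its whole dictionary, and then matches and averages the atoms that recur. Sparsity of the codes is what identifies the atoms. Collaboration labels them and improves their accuracy.

Can collaboration identify the atoms by itself? Suppose that the codes are Gaussian with independent entries. A client's data then carry only a covariance matrix, from which no atom can be determined. If there are no local atoms, it is classical that two clients with different code variances determine a square dictionary. With local atoms, however, each new client brings roughly $dr^l$ new unknowns, and for $r^l\ge2$ its own atoms can never be identified. It is not evident that adding such clients helps.

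We show that it does, and we count the clients required. Our contributions are the following.
\begin{itemize}
\item[-] \textit{An exact threshold for complete dictionaries:} When $r^g+r^l=d$ and $r^l\ge1$, the covariances generically determine $D^{g*}$ if and only if $N(r^g-1)>2(d-1)$ (Theorem~\ref{thm:complete}). There are no exceptional dimensions. Above the threshold, every sample can also be split exactly into its global and local parts.
\item[-] \textit{The limit of overcompleteness:} When $r^g+r^l>d>r^l\ge1$, enough clients determine $D^{g*}$ if and only if $r^g<\binom{d-r^l+1}{2}$. Throughout this range, the number of clients needed matches the parameter count up to a constant factor (Theorem~\ref{thm:over}).
\item[-] \textit{A one-round algorithm:} For complete dictionaries, $\PerKF$ (Algorithm~\ref{alg}) recovers $D^{g*}$ by linear algebra. It uses three clients, the fewest possible, when $r^g\ge5r^l$. It uses $O(\epsilon^{-2})$ clients when $r^g\ge(2+\epsilon)r^l$ and $d$ is large (Theorem~\ref{thm:alg}).
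\end{itemize}

\subsection{Related Works}
\paragraph{Shared and Unique Features.}
The analysis of \citet{liang} requires a warm start and a locally convergent algorithm at every client. Personalized PCA \citep{perpca}, heterogeneous matrix factorization \citep{hmf}, and partial common principal components \citep{flury} do not use sparsity, but they take the unique components to be orthogonal to the shared ones. The closest recent model is multi-context PCA \citep{mcpca}, which allows nonorthogonal factors that occur in only some contexts. It rests on a unique decomposition of the stacked covariances into rank-one terms. In our setting, the decomposition into atoms has $r^g+Nr^l>d$ terms and is never unique when $r^l\ge2$. We prove uniqueness of its shared part.

\paragraph{Second-Order Identifiability.}
Source separation from changing variances is well understood when the \textit{entire} mixing matrix is shared. See \citet{pham,parra} for square matrices, \citet{domanov} for overcomplete ones, and \citet{bi} for minimax rates. This is the case $r^l=0$. Stationary subspace analysis \citep{ssa,kiraly} seeks a subspace on which several quadratic forms coincide. Our forms instead have unknown, different diagonals, and we recover individual atoms. When $D^{g*}$ is \textit{known} to be the identity, each covariance follows a factor analysis model, and the condition $r^g<\binom{d-r^l+1}{2}$ becomes the strict Ledermann bound \citep{ledermann,bekker}. To our knowledge, no threshold was known for unknown shared atoms in the presence of nonorthogonal local atoms.

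\paragraph{Algebraic Tools.}
We pass from local to global uniqueness by adapting the stress argument of \citet{connelly} from rigidity theory. Koszul flattenings were developed for tensor rank lower bounds \citep{lo} and have been used for tensor decomposition \citep{oo,kmw}. We apply them to inverse covariances, where they locate a hidden diagonal block. Their analysis uses the stationarity lemma of \citet{bc}, which builds on work of \AA dlandsvik and Nenashev.

\paragraph{Notation.}
We abbreviate $s=r^g$, $\ell=r^l$, and $G=D^{g*}=[g_1,\dots,g_s]$. Both $s\ge1$ and $\ell\ge1$ are known. We write $e_a$ for standard basis vectors and $\spn G$ for a column span. For vectors, $x^2=xx^\top$ and $x\odot y=xy^\top+yx^\top$. Following \citet{liang}, $d_{1,2}(G,G')$ is the largest Euclidean distance between corresponding normalized columns, minimized over signed permutations.

\section{$\PerDL$ from Second Moments}\label{sec:model}
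We replace sparsity by the following assumption.
\begin{assumption}[Uncorrelated codes]\label{as:codes}
At each client, the entries of $(x^g,x^l)$ are centered and uncorrelated. Their variances are positive and unknown, and may depend on the client.
\end{assumption}
This covers the usual Bernoulli--Gaussian codes as well as dense Gaussian ones. After absorbing the local standard deviations into $D_i^{l*}$, the covariance of client $i$ is
\begin{equation}\label{eq:cov}
\Sigma_i=G\Delta_iG^\top+L_iL_i^\top,\qquad \Delta_i=\diag(\delta_{i1},\dots,\delta_{is})\succ0,\quad L_i\in\R^{d\times\ell}.
\end{equation}
We call $(G,\{\Delta_i\},\{L_i\})$ an \textit{instance}.

\begin{definition}
A matrix $G'\in\R^{d\times s}$ with nonzero columns is \textit{consistent} if it yields the same $\Sigma_1,\dots,\Sigma_N$ in \eqref{eq:cov} for some $\Delta_i'$ and $L_i'$. Two dictionaries are \textit{equivalent} if they agree up to permuting and rescaling columns. We call $G$ \textit{identifiable} if every consistent $G'$ is equivalent to it. A property holds \textit{generically} if it fails only on a Lebesgue-null set of instances.
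\end{definition}
Only the true instance is generic; its competitors are unrestricted. Some diversity is necessary. For example, if all $\Delta_i$ equal the identity, then $G$ can be multiplied on the right by any orthogonal matrix.

For complete dictionaries, inverting the covariances eliminates the local atoms.
\begin{lemma}[Conjugacy]\label{lem:conj}
Let $s+\ell=d$ and $\Sigma_i\succ0$, and put $A_i=\Sigma_i^{-1}$. A matrix $G'$ with nonzero columns is consistent if and only if every $G'^\top A_iG'$ is diagonal. In that case, $G'^\top A_iG'=(\Delta_i')^{-1}$ and $G'^\top A_iL_i'=0$.
\end{lemma}
\begin{proof}
Equation \eqref{eq:cov} says that the square matrix $\Sigma_i^{-1/2}[\,G'(\Delta_i')^{1/2}\ \ L_i'\,]$ is orthogonal. This gives necessity and both identities. Conversely, if the columns of $\Sigma_i^{-1/2}G'$ are orthogonal, normalize them and complete them to an orthonormal basis.
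\end{proof}

Given estimates $\widehat\Sigma_i$, the lemma suggests solving
\begin{equation}\tag{\texttt{PerDL-COV}}\label{eq:ls}
\min_{\|g_1'\|_2=\dots=\|g_s'\|_2=1}\ \sum_{i=1}^N\sum_{a<b}\big(g_a'^\top\widehat\Sigma_i^{-1}g_b'\big)^2 .
\end{equation}
It also gives a normal form. After a change of basis,
\begin{equation}\label{eq:normal}
G=\begin{bmatrix}I_s\\0\end{bmatrix},\qquad
A_i=\begin{bmatrix}\Lambda_i&B_i^\top\\B_i&C_i\end{bmatrix},\qquad \Lambda_i=\Delta_i^{-1}\text{ diagonal}.
\end{equation}
By Lemma~\ref{lem:conj}, $(\Delta_i,L_iL_i^\top)\mapsto A_i$ is a diffeomorphism onto the positive definite matrices of this form. The map $L_i\mapsto L_iL_i^\top$ is a submersion onto the positive semidefinite matrices of rank $\ell$. We may therefore treat the blocks $(\Lambda_i,B_i,C_i)$ as the generic parameters.

\section{A Spectral Algorithm for Complete Dictionaries}\label{sec:alg}
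Problem \eqref{eq:ls} is nonconvex. Our algorithm, \textit{Personalized Koszul Flattening} ($\PerKF$), avoids it by finding $\spn G$ first. Fix $p\ge1$ and set
\[
m=\binom{2p+1}{p},\qquad m'=\binom{2p}{p-1},\qquad\text{so that}\qquad \frac m{m'}=2+\frac1p .
\]
Let $f_1,\dots,f_{2p+1}$ be the standard basis of $\R^{2p+1}$, and let $\ext{j}$ be the $j$-th exterior power of this space. For a group of $2p+1$ clients, define the $md\times md$ matrix
\begin{equation}\label{eq:koszul}
K:\ \ext{p}\otimes\R^d\to\ext{p+1}\otimes\R^d,\qquad \omega\otimes x\mapsto\sum_{i=1}^{2p+1}(f_i\wedge\omega)\otimes A_ix .
\end{equation}
For $p=1$, its kernel consists of the triples $(x_1,x_2,x_3)$ with $A_ix_j=A_jx_i$ for all $i,j$.

\begin{algorithm}[h]
\caption{$\PerKF$: Personalized Koszul Flattening}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $s$, $\ell=d-s$, and integers $p,q\ge1$ with $N=(2p+1)q$.
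\STATE \textit{Clients:} Send covariance estimates $\widehat\Sigma_i$ to the server.
\STATE \textit{Server:} Set $A_i=\widehat\Sigma_i^{-1}$ and $M=0$. Split the clients into $q$ groups of size $2p+1$.
\FOR{each group}
\STATE Form $K$ and compute orthonormal right singular vectors for its $m's-m\ell$ smallest singular values.\label{st:kernel}
\STATE Reshape each of these vectors into a matrix $V\in\R^{d\times m}$ and add $VV^\top$ to $M$.
\ENDFOR
\STATE Let $Q\in\R^{d\times s}$ contain the $s$ leading eigenvectors of $M$.\label{st:span}
\STATE Compute the eigenvectors $t_1,\dots,t_s$ of $(Q^\top A_1Q)^{-1}Q^\top A_2Q$.\label{st:eig}
\RETURN the normalized vectors $Qt_1,\dots,Qt_s$.
\end{algorithmic}
\end{algorithm}

\paragraph{Finding the global subspace (Steps~\ref{st:kernel}--\ref{st:span}).}
The diagonal blocks in \eqref{eq:normal} supply $m'$ candidate kernel vectors for each global atom. Each local atom imposes $m$ constraints on them. A kernel therefore survives once $s>(2+1/p)\ell$. We will show that there are no other kernel vectors, and that the columns of the matrices $V$ span all of $\spn G$.

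\paragraph{Separating the atoms (Step~\ref{st:eig}).}
This step is classical \citep{parra}. If $G=QT$, the matrix in Step~\ref{st:eig} equals $T\Lambda_1^{-1}\Lambda_2T^{-1}$. Its eigenvalues are generically distinct, so its eigenvectors are the columns of $T$. The same computation applies to any consistent $G'$ with $\spn G'=\spn G$, so every such $G'$ is equivalent to $G$.

\section{Theoretical Guarantees}\label{sec:theory}
Our first theorem gives the exact number of clients for complete dictionaries. All three theorems are proved in the appendix.

\begin{theorem}[Exact threshold]\label{thm:complete}
Let $s+\ell=d$ and $\ell\ge1$.
\begin{enumerate}
\item[(i)] If $N(s-1)>2(d-1)$, then $G$ is generically identifiable. Moreover, for a generic instance there is a constant $C$ such that every minimizer $\widehat G$ of \eqref{eq:ls} satisfies
\begin{equation}\label{eq:stable}
d_{1,2}(\widehat G,G)\le C\max_i\|\widehat\Sigma_i-\Sigma_i\|_2
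\end{equation}
whenever the right-hand side is sufficiently small.
\item[(ii)] If $N(s-1)=2(d-1)$, then generically there are finitely many inequivalent consistent dictionaries. On a nonempty open set of instances there are at least two.
\item[(iii)] If $N(s-1)<2(d-1)$, then generically there is a continuum of inequivalent consistent dictionaries.
\end{enumerate}
\end{theorem}

\paragraph{Few clients suffice.}
A single local atom per client destroys the classical two-client guarantee. Three clients restore it exactly when $s>2\ell+1$. If half of the atoms are global and $d\ge8$, five clients are necessary and sufficient. For the dimensions of the video experiment of \citet{liang}, $d=576$ and $s=30$, the required number is $40$. A lone global atom is never identifiable.

\paragraph{Every sample can be split.}
By Lemma~\ref{lem:conj}, the global code of a sample from client $i$ is $x^g=(G^\top A_iG)^{-1}G^\top A_iy$. Thus both terms of \eqref{eq:model} are recovered without learning any local atom.

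\paragraph{Incoherence does not lower the threshold.}
The competing instances in (iii) can be taken arbitrarily close to the true one. They therefore inherit Assumptions 1 and 2 of \citet{liang} whenever these hold with strict inequalities. For Gaussian codes they generate exactly the same data distribution.

\medskip
For overcomplete dictionaries, Lemma~\ref{lem:conj} no longer applies. The covariances can nevertheless determine a number of global atoms that is quadratic in $d-\ell$.

\begin{theorem}[Overcomplete dictionaries]\label{thm:over}
Let $1\le\ell<d<s+\ell$, and set $\kappa=\binom{d-\ell+1}{2}-s$.
\begin{enumerate}
\item[(i)] If $\kappa\ge1$ and $N\ge1+6s(d-1)/\kappa$, then $G$ is generically identifiable.
\item[(ii)] If $N\kappa<s(d-1)$, then generically there is a continuum of inequivalent consistent dictionaries. In particular, this holds for every $N$ when $\kappa\le0$.
\end{enumerate}
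\end{theorem}
For example, if $\ell\le d/2$ and $s\le d^2/16$, the required number of clients is $\Theta(1+s/d)$.

\begin{theorem}[Correctness and robustness of $\PerKF$]\label{thm:alg}
Let $s+\ell=d$ and $\ell\ge1$. Suppose that either
\begin{enumerate}
\item[(a)] $p=q=1$ and $s\ge5\ell$, or
\item[(b)] $s\ge(2+1/p)\max\{\ell,p\}+m'$ and $q\,\big(s-(2+1/p)\ell\big)\ge s$.
\end{enumerate}
Then, for a generic instance, Algorithm~\ref{alg} recovers $G$ up to equivalence from the exact covariances. On sufficiently accurate estimates, its output satisfies \eqref{eq:stable} with an instance-dependent constant $C$.
\end{theorem}

\paragraph{Cost.}
Let $s\ge(2+\epsilon)\ell$ with $0<\epsilon\le1$, and take $p=\lceil2/\epsilon\rceil$ and $q=\lceil6/\epsilon\rceil$. Then $s-(2+1/p)\ell\ge\epsilon s/6$, so (b) holds once $d$ is large in terms of $\epsilon$. The algorithm uses $O(\epsilon^{-2})$ clients. Its work is dominated by $q$ singular value decompositions of size at most $4^pd$, so it is cubic in $d$ for fixed $\epsilon$. If each client has $n$ independent samples with finite fourth moments, \eqref{eq:stable} gives error $O_P(n^{-1/2})$ for each fixed generic instance.

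\section{Conclusion and Future Directions}
Heterogeneity across clients can replace sparsity in identifying the global dictionary. Three questions remain open. First, we have not determined the best constant in Theorem~\ref{thm:over}(i). Second, we have not bounded the constant in \eqref{eq:stable}, which would be needed for a sample complexity bound in growing dimension. Third, we have no efficient algorithm with a bounded number of clients when the global fraction is below $2/3$. Setting $\Lambda_i=0$ in \eqref{eq:normal} gives the problem of finding a common isotropic subspace, whose finite-field version underlies oil-and-vinegar signatures \citep{uov}. This analogy suggests that small global fractions may require methods specific to the real numbers.

\appendix
\section{Proofs of Theorems}
\subsection{Preliminaries and the Lower Bounds}
In the proofs, ``generic'' means outside a proper Zariski-closed subset of an irreducible parameter space. Such a subset contains only a null set of real instances. A Zariski-open property is therefore generic as soon as it holds in one example, and the example need not be real or positive definite. We use three standard facts over $\C$.
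\begin{enumerate}
\item[(F1)] Let $\Phi$ be a polynomial map on an irreducible variety, and let $Z$ be the closure of its image. At a generic point $x$, the image of $d\Phi_x$ is the Zariski tangent space $T_{\Phi(x)}Z$. At every point $x'$, the image of $d\Phi_{x'}$ is contained in $T_{\Phi(x')}Z$.
\item[(F2)] If $\ker d\Phi$ generically has dimension $s$, then every component of the fiber through a generic point has dimension $s$. If $(\C^*)^s$ acts freely and preserves the fibers, this fiber consists of finitely many orbits.
\item[(F3)] Let $\mathcal Q$ be a linear space of quadrics, and let $\mathcal Q_Z$ be the subspace vanishing on an irreducible variety $Z$. Up to $\dim(\mathcal Q/\mathcal Q_Z)$ generic points of $Z$ impose independent conditions on $\mathcal Q$, as one sees by choosing them one at a time. In particular, the squares of up to $\binom{k+1}2$ generic vectors of $\C^k$ are independent.
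\end{enumerate}

Put $c=d-\ell$, and let $\pi_i$ be the quotient map by $\spn L_i$, viewed as a $c\times d$ matrix. The symmetric matrices of rank $\ell$ form a manifold of codimension $\binom{c+1}{2}$. Its tangent space at $S_i=L_iL_i^\top$ is $\{M:\pi_iM\pi_i^\top=0\}$.

\begin{lemma}[Parameter count]\label{lem:count}
Let $1\le c\le s$ and $\kappa=\binom{c+1}2-s$. If $N\kappa<s(d-1)$, then every neighborhood of a generic instance contains a continuum of instances with the same covariances and inequivalent global dictionaries.
\end{lemma}
\begin{proof}
Normalize the columns of $G$. If $\kappa\le0$, the squares $(\pi_ig_a)^2$ span all symmetric $c\times c$ matrices. Then $(\Delta_i,S_i)\mapsto\Sigma_i$ is a submersion, and the implicit function theorem shows that every $G'$ near $G$ is consistent.

If $\kappa>0$, the domain of $(G,\{\Delta_i\},\{S_i\})\mapsto\{\Sigma_i\}$ has dimension $s(d-1)+N\binom{d+1}2-N\kappa$, which exceeds that of the target. The rank is constant near a generic point, so the fiber there is a manifold of positive dimension. The squares $(\pi_ig_a)^2$ are independent for each $i$, so no nonzero tangent vector of the fiber has zero $G$-component. Hence $G$ varies along the fiber. In both cases, nearby $S_i$ have nearby factors $L_i$.
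\end{proof}
This proves Theorem~\ref{thm:over}(ii). Taking $c=s$ gives $\kappa=\binom s2$ and proves Theorem~\ref{thm:complete}(iii).

\subsection{Proof of Theorem~\ref{thm:complete}}
Define the surplus
\[
\sigma=N(s-1)-2(d-1)=(N-2)(s-1)-2\ell .
\]
It remains to treat $\sigma\ge0$, which forces $N\ge3$ and $s\ge2$. The derivative of the equations $g_a^\top A_ig_b=0$ with respect to $G$ is
\[
J(H)=\big(h_a^\top A_ig_b+g_a^\top A_ih_b\big)_{i\le N,\ a<b}.
\]
Call a solution $G$ \textit{regular} if $\ker J$ consists only of column rescalings, that is, if $J$ has rank $s(d-1)$. A \textit{stress} is a tuple $(W_1,\dots,W_N)$ of symmetric $s\times s$ matrices with zero diagonal such that $\sum_iA_iGW_i=0$. The stresses form the annihilator of the image of $J$. In the normal form \eqref{eq:normal}, their equations are
\begin{equation}\label{eq:stress}
\sum_i\Lambda_iW_i=0,\qquad\sum_iW_iB_i^\top=0 .
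\end{equation}
The diagonal of the first equation is automatic, which leaves $s(d-1)$ scalar equations in $N\binom s2$ unknowns. Thus $G$ is regular exactly when these equations are independent, or equivalently when the space of stresses has dimension $s\sigma/2$.

\begin{lemma}[Stresses]\label{lem:stress}
If $\sigma\ge0$, then $G$ is generically regular. If $\sigma>0$, then generically the columns of the matrices $W_i$, taken over all stresses, span $\R^s$.
\end{lemma}
\begin{proof}
Regularity is Zariski open, and the spanning property is Zariski open on the regular set. So one example suffices. Deleting the same row from every $B_i$ keeps the equations independent and enlarges the space of stresses. We may therefore assume $\sigma\in\{0,1,2\}$. We allow $\ell=0$ in the examples.

\smallskip
\textbf{Step 1: a rigid pair.} Let $U,V$ be symmetric $k\times k$ matrices with zero diagonal such that
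\begin{equation}\label{eq:hankel}
Ue_j=Ve_{j+1},\qquad j=1,\dots,k-1 .
\end{equation}
We claim that $U=V=0$. For $a,j<k$,
\[
V_{a,j+1}=U_{aj}=U_{ja}=V_{a+1,j},\qquad U_{a+1,j}=V_{a+1,j+1}=V_{j+1,a+1}=U_{a,j+1}.
\]
So both matrices are constant along antidiagonals. Every antidiagonal contains a position $(a,a)$ or $(a,a+1)$. The claim follows from $V_{a,a+1}=U_{aa}=0$ and $U_{a+1,a}=V_{a+1,a+1}=0$.

\smallskip
\textbf{Step 2: from $N$ to $N+2$.} Given an example, add two clients with $\Lambda_i=0$ and $B_i=0$. Then append $s-1$ rows to all $B_i$. Take these rows to be zero for the old clients, and choose them for the new clients so that they impose \eqref{eq:hankel} on $(U,V)=(W_{N+1},W_{N+2})$. Neither $\sigma$ nor, by Step 1, the space of stresses changes. It remains to treat $N=4$ and $N=3$. Let $X=\diag(x_1,\dots,x_s)$ be generic.

\smallskip
\textbf{Step 3: $N=4$.} Here $\sigma\in\{0,2\}$ and $\ell=s-1-\sigma/2$. Take $(\Lambda_1,\dots,\Lambda_4)=(I,X,0,0)$. The equation $W_1+XW_2=0$ and symmetry force $W_1=W_2=0$. Let the rows of the $B_i$ impose the first $\ell$ equations of \eqref{eq:hankel} on $(U,V)=(W_3,W_4)$.

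If $\sigma=0$, there is no nonzero stress. If $\sigma=2$, Step 1 shows that the leading $(s-1)\times(s-1)$ blocks of $U$ and $V$ vanish. The remaining $2(s-1)$ unknowns satisfy only $U_{sj}=V_{s,j+1}$ for $j\le s-2$. So the stresses have dimension $s$, as required. The entries $U_{s1},\dots,U_{s,s-1}$ are arbitrary, which gives the spanning property.

\smallskip
\textbf{Step 4: $N=3$.} Take $(\Lambda_1,\Lambda_2,\Lambda_3)=(I,X,X^2)$. The first equation of \eqref{eq:stress} says that the polynomial $\sum_i(W_i)_{ab}\,t^{i-1}$ vanishes at $x_a$ and $x_b$. Hence
\[
(W_1,W_2,W_3)=(XWX,\,-XW-WX,\,W),
\]
where $W$ is any symmetric matrix with zero diagonal. A row $(0,\,y'^\top,\,(y+Xy')^\top)$ of $(B_1,B_2,B_3)$ then imposes $Wy=XWy'$.

Here $s=2\ell+1+\sigma$. Name the indices $u_1,v_1,\dots,u_\ell,v_\ell,z$, and call the other $\sigma$ indices \textit{spare}. In row $j$, take $y=e_{u_j}+e_z$ and $y'=e_{v_j}$. The equations become
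\begin{equation}\label{eq:E}
E(a,j):=W_{au_j}+W_{az}-x_aW_{av_j}=0,\qquad a\le s,\ j\le\ell .
\end{equation}
Write $(u,v)=(u_j,v_j)$. The three equations with $a\in\{u,v,z\}$ are
\begin{equation}\label{eq:triangle}
W_{uz}-x_uW_{uv}=0,\qquad W_{uv}+W_{vz}=0,\qquad W_{uz}-x_zW_{vz}=0 .
\end{equation}
Since $x_u+x_z\ne0$, these three entries vanish. For two different pairs $(u,v)$ and $(u',v')$, four of the equations \eqref{eq:E} now read
\[
W_{uu'}=x_{u'}W_{vu'},\quad W_{vu'}=x_vW_{vv'},\quad W_{uu'}=x_uW_{uv'},\quad W_{uv'}=x_{v'}W_{vv'} .
\]
Since $x_{u'}x_v\ne x_ux_{v'}$, these four entries vanish too. For a spare index $w$, the equation $E(w,j)=0$ determines $W_{wu_j}$, and all other off-diagonal entries in row $w$ are free. The stresses thus have dimension $\sigma(\ell+1)+\binom\sigma2=s\sigma/2$.

Suppose that $w$ is spare. Set one free entry to $1$ and the others to $0$. The choice $W_{wz}=1$ produces the columns $e_w$ and $e_z-\sum_je_{u_j}$. The choice $W_{wv_j}=1$ produces the column $e_{v_j}+x_we_{u_j}$ of $W$ and the column $x_w(x_{v_j}e_{v_j}+x_wx_{u_j}e_{u_j})$ of $XWX$. Since $x_{u_j}\neq x_{v_j}$, these vectors together span $\R^s$.
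\end{proof}

\paragraph{Proof of (i).}
Let $\mathcal P$ be the variety of complex tuples $(G,A_1,\dots,A_N)$ in which $G$ has rank $s$, each $A_i$ is symmetric, and each $G^\top A_iG$ is diagonal. It is a vector bundle over the matrices of rank $s$, so it is smooth and irreducible. Let $\Phi$ be the map that forgets $G$.

At any point of $\mathcal P$, a tuple $(\dot A_i)$ lies in the image of $d\Phi$ exactly when the off-diagonal entries of the $G^\top\dot A_iG$ form a vector in the image of $J$. The annihilator of the image of $d\Phi$ is therefore
\[
\big\{(GW_1G^\top,\dots,GW_NG^\top):\ (W_i)\text{ is a stress}\big\}.
\]
Let $(G,A)$ be generic and let $G'$ be consistent. By Lemma~\ref{lem:conj}, $(G',A)\in\mathcal P$. By (F1), the image of $d\Phi$ at $(G',A)$ is contained in its image at $(G,A)$. Passing to annihilators, each stress $(W_i)$ of $G$ satisfies
\[
GW_iG^\top=G'W_i'G'^\top,\qquad i=1,\dots,N,
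\]
for some stress $(W_i')$ of $G'$. Hence $G$ maps the column space of every $W_i$ into $\spn G'$. Lemma~\ref{lem:stress} gives $\spn G=\spn G'$, and the last paragraph of Section~\ref{sec:alg} shows that $G'$ is equivalent to $G$.

For stability, let $F(G';A)$ be the vector of all $g_a'^\top A_ig_b'$ with $a<b$. On the compact set of matrices with unit columns, $F(\cdot\,;A)$ vanishes only at the signed permutations of the normalized $G$. Its derivative there is injective by regularity. Hence $d_{1,2}(G',G)\le C'\|F(G';A)\|_2$ on this set. With $\widehat A_i=\widehat\Sigma_i^{-1}$, optimality of $\widehat G$ gives
\[
\|F(\widehat G;A)\|_2\le\|F(\widehat G;A-\widehat A)\|_2+\|F(G;\widehat A-A)\|_2=O\big(\max_i\|\widehat A_i-A_i\|_2\big).
\]
Matrix inversion is locally Lipschitz, so \eqref{eq:stable} follows.

\paragraph{Proof of (ii).}
Finiteness follows from Lemma~\ref{lem:stress} and (F2), with $(\C^*)^s$ rescaling the columns of $G$. For non-uniqueness, it suffices to find one positive definite tuple $A$ with two inequivalent regular real solutions. Indeed, when $\sigma=0$ the system is square modulo rescaling, so both solutions persist under all small perturbations of $A$.

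\smallskip
\textbf{Case 1: $N\ge4$.} Here $\ell\ge s-1$, so $d\ge2s-1$. Choose $G$ and $G'$, each with orthonormal columns, whose spans meet in a line $\R x$. Arrange that all coordinates of $x$ are nonzero in both bases. Let $\mathcal A$ be the space of symmetric matrices that are diagonalized by both $G$ and $G'$. It contains $I$.

Let $A$ be any symmetric matrix with $G^\top AG$ diagonal. Write $x=G'y$, and choose a diagonal $D$ with $Dy=G'^\top AG'y$. The form $G'^\top AG'-D$ on $\spn G'$ has $x$ in its kernel. It thus descends to $\spn G'/\R x$, which is a subspace of $\R^d/\spn G$, and extends to a symmetric matrix $P$ with $PG=0$. Then $A-P\in\mathcal A$ and $(A-P)G=AG$.

Regularity of $G$ depends only on the products $A_iG$. By Lemma~\ref{lem:stress}, $G$ is therefore regular for a generic tuple in $\mathcal A^N$. The same holds for $G'$. Choose such a tuple near $(I,\dots,I)$.

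\smallskip
\textbf{Case 2: $N=3$.} Use the example of Step 4, but put $x_z=-x_u$ for the first pair $(u,v)=(u_1,v_1)$. The system \eqref{eq:E} is square and block triangular. Its only singular diagonal block is \eqref{eq:triangle} for this pair, which has rank two. So there is one stress up to scale, and it has $(W_{uv},W_{uz},W_{vz})=(1,x_u,-1)$. There is also one linear relation among the equations, namely
\[
E(u,1)+x_uE(v,1)-E(z,1)=0 .
\]

Remove rescalings by considering only perturbations $H$ with $H_{aa}=0$ for $a\le s$. Then $J$ is square and its kernel is spanned by one matrix $H$. The entries of $H$ are the coefficients of the linear relation among the equations \eqref{eq:stress}. The first group of those equations is independent, so the bottom $\ell$ rows of $H$ give a nonzero relation among the $E(a,j)$. After scaling, the first of these rows is $h^\top$, where $h=e_u+x_ue_v-e_z$, and the others vanish.

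Neither $H$ nor the stress depends on the blocks $C_i$. The quantity
\[
\gamma=\sum_i\langle W_i,H^\top A_iH\rangle
\]
is affine in $(C_3)_{11}$ with slope $h^\top Wh=2x_u\ne0$. Take $C_1=I$, so that $A_1=I$, and choose $C_2,C_3$ so that $\gamma\ne0$.

Now replace $A_i$ by $A_i+\varepsilon GW_iG^\top$, and consider the conjugacy equations in the unknowns $(G',\varepsilon)$. Their derivative at $(G,0)$ is surjective, with kernel spanned by $(H,0)$. The nearby solutions thus form an analytic curve $(G+tH+O(t^2),\varepsilon(t))$. Pairing the equations with the stress gives
\[
\gamma t^2+\varepsilon(t)\sum_i\|W_i\|_F^2=O(t^3).
\]
So each small $\varepsilon$ of the appropriate sign is attained at two values of $t$, and $\varepsilon'(t)\ne0$ at both. These give two inequivalent regular solutions. Finally, add a large multiple of the first matrix to the other two. All three become positive definite, and the solutions and their regularity are unchanged. \hfill$\square$

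\subsection{Proof of Theorem~\ref{thm:over}}
Only (i) remains. We work over $\C$ and identify quadrics with symmetric matrices. We have $c<s<\binom{c+1}2$, so $c\ge3$. For $L\in\C^{d\times\ell}$ with quotient map $\pi$, set
\[
\mathcal T(L)=\big\{M:\ \pi M\pi^\top\in\spn\{(\pi g_b)^2\}_{b\le s}\big\},\qquad
\mathcal Q(L)=\big\{\Omega:\ \Omega L=0,\ g_b^\top\Omega g_b=0\ \text{for all }b\big\}.
\]
These spaces of symmetric matrices are annihilators of each other. Call $(G,L)$ \textit{admissible} if $L$ has rank $\ell$ and the squares $(\pi g_b)^2$ are independent. Admissible pairs form a nonempty Zariski-open set, on which $\mathcal Q(L)$ has constant dimension $\kappa$ and varies algebraically. The rank conditions below are open on this set, so one admissible example suffices for each of them.

We will show that at most $6s(d-1)/\kappa$ clients leave finitely many candidates, and that one more client removes the false ones.

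\begin{lemma}[One more client]\label{lem:onemore}
Let $G$ be generic. Let $M$ be either $g_a\odot h$ with $h\notin\C g_a$, or $h^2$ with $h\notin\bigcup_b\C g_b$. Then $M\notin\mathcal T(L)$ for generic $L$.
\end{lemma}
\begin{proof}
Taking the quotient by $\ell-1$ generic columns of $L$ preserves the genericity of $G$ and the hypothesis on $h$. So we may assume that $d=c+1$ and that $L$ is a single vector $z$.

We first check that $M\notin\spn\{g_b^2\}$. Suppose that $g_a\odot h=\sum_b\alpha_bg_b^2$. The other $s-1$ squares remain independent modulo $g_a$, so $\alpha_b=0$ for $b\neq a$. This forces $h\in\C g_a$, which is excluded. For $M=h^2$, we use the trisecant lemma \citep[Proposition 2.6]{cc}: if an irreducible nondegenerate projective variety has codimension at least $s$, then the span of $s$ generic points of it contains no further point of it. The variety of squares has codimension $\binom d2>s$, so the lemma applies.

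Let $\mathcal Q$ be the space of all quadrics through $g_1,\dots,g_s$, which has dimension $d+\kappa$. We have shown that $\varphi(\Omega)=\operatorname{tr}(M\Omega)$ is nonzero on $\mathcal Q$. Suppose, for a contradiction, that $\varphi$ vanishes on $\mathcal Q(z)$ for generic $z$.

For generic $z$, the map $\Omega\mapsto\Omega z$ from $\mathcal Q$ to $\C^d$ has a kernel of dimension $\kappa$, so it is surjective. Hence $\mathcal I=\{(z,\Omega)\in\C^d\times\mathcal Q:\Omega z=0\}$ is smooth over such $z$, with tangent equations $\dot\Omega z+\Omega\dot z=0$. Also, $\mathcal Q(z)$ contains a matrix of rank $c$. Indeed, by (F3), $s$ generic points of a fixed nonsingular quadric in $\C^c$ have independent squares, and lying on a nonsingular quadric is an open condition among configurations with independent squares.

Fix such a pair $(z,\Omega)$. The range of $\Omega$ is $\{y:z^\top y=0\}$. Therefore every $\dot\Omega\in\mathcal Q$ with $z^\top\dot\Omega z=0$ extends to a tangent vector of $\mathcal I$, and so satisfies $\varphi(\dot\Omega)=0$. It follows that $\varphi$ is a nonzero multiple of evaluation at $z$. This holds for every generic $z$, so each quadric in $\ker\varphi$ vanishes identically. This contradicts $\dim\mathcal Q\ge2$.
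\end{proof}

\begin{lemma}[Local identifiability]\label{lem:local}
There is an integer $N_0\le6s(d-1)/\kappa$ such that, for generic parameters, the conditions
\begin{equation}\label{eq:flex}
\sum_a\delta_{ia}\,g_a\odot h_a\in\mathcal T(L_i),\qquad i=1,\dots,N_0,
\end{equation}
force $h_a\in\C g_a$ for all $a$.
\end{lemma}
\begin{proof}
We keep $G$ and the $L_i$ generic and choose special weights $\delta_{ia}$.

\smallskip
\textbf{Case 1: $\kappa\ge c-1$.} Let $t=\lfloor\kappa/(c-1)\rfloor$. Since $s>c$, we have $\kappa<\binom c2$, and so $1\le t<c/2$. Partition the atoms into $\lceil s/t\rceil$ sets of size at most $t$. Give each set $S$ its own $k=\lfloor2d/c\rfloor\ge2$ clients, whose weights are generic on $S$ and zero elsewhere.

Fix $S$, put $t'=|S|$, and let $G_S$ contain the atoms in $S$. For a client of this set, \eqref{eq:flex} reads
\[
\sum_{a\in S}\delta_{ia}\,(\pi_ig_a)\odot(\pi_ih_a)=\sum_b\alpha_b(\pi_ig_b)^2 .
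\]
The left side vanishes modulo $\spn\pi_iG_S$. The $s-t'$ squares with $b\notin S$ remain independent in this quotient, because
\[
\binom{c-t'+1}2\ge\binom{c+1}2-t'c=s+\kappa-t'c\ge s-t' .
\]
Thus $\alpha_b=0$ for $b\notin S$. The vectors $\pi_ig_a$ with $a\in S$ are independent, so it follows that $\pi_ih_a\in\spn\pi_iG_S$. In other words, $h_a\in\spn[G_S\ L_i]$ for $a\in S$.

These are $k$ generic subspaces of codimension $c-t'$ containing $\spn G_S$. We have $k-1>2\ell/c$ and $c-t'>c/2$, so $k(c-t')>d-t'$. Their intersection is therefore $\spn G_S$. Write $h_a=\sum_{b\in S}\eta_{ab}g_b$. Then $\delta_{ia}\eta_{ab}+\delta_{ib}\eta_{ba}=0$ for $a\ne b$, and two clients force $\eta_{ab}=0$.

Since $s/t>2$ and $t\ge\kappa/(2(c-1))$, the number of clients used is
\[
\lceil s/t\rceil\,k\le\frac{3s(c-1)}{\kappa}\cdot\frac{2d}{c}\le\frac{6s(d-1)}\kappa .
\]

\textbf{Case 2: $1\le\kappa\le c-2$.} Put $k=\lceil(d-2)/\kappa\rceil$. Give each atom its own $k+1$ clients, with weight one on that atom and zero elsewhere. This uses $s(k+1)\le3s(d-1)/\kappa$ clients. For a client of atom $a$, condition \eqref{eq:flex} says that $h_a$ annihilates $\mathcal Q(L_i)g_a$. We claim that generically
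\begin{equation}\label{eq:claim}
\dim\sum_{i=1}^k\mathcal Q(L_i)\,g_a\ge d-2 .
\end{equation}
Given the claim, $k$ clients confine $h_a$ to a space of dimension at most two that contains $g_a$. By Lemma~\ref{lem:onemore}, the last client reduces it to $\C g_a$.

To build an admissible example of \eqref{eq:claim}, we choose the quadrics before the atoms. Write $d-2=\kappa_1+\dots+\kappa_k$ with $1\le\kappa_i\le\kappa$. Choose generic pairs $(L_i,\mathcal E_i)$, where $\mathcal E_i$ is a $\kappa_i$-dimensional space of quadrics with $\Omega L_i=0$. Let $Z_i\subset\mathbb P^{d-1}$ be the scheme cut out by $\mathcal E_1,\dots,\mathcal E_i$, with $Z_0=\mathbb P^{d-1}$.

We show by induction that $Z_i$ is a reduced irreducible complete intersection. We use Bertini's theorem \citep[Th\'eor\`eme 6.3]{jouanolou}: if a morphism from an irreducible complex variety to projective space has image of dimension greater than $j$, then the preimage of a generic linear space of codimension $j$ is irreducible, generically reduced, and of codimension $j$. Apply it to the map on $Z_{i-1}\setminus\mathbb P(\spn L_i)$ given by all quadrics with $\Omega L_i=0$. This map is a generic projection to $\mathbb P^{c-1}$ followed by the Veronese embedding. Its image has dimension $\min\{\dim Z_{i-1},c-1\}>\kappa_i$, so the theorem applies. The removed set is empty or has codimension $c>\kappa_i$ in $Z_{i-1}$, so it contains no component of $Z_i$. A generically reduced complete intersection is reduced, which completes the induction.

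Thus $Z=Z_k$ is a reduced irreducible curve. Its ideal is generated by the $d-2$ chosen quadrics, since it is a complete intersection. So the quadrics vanishing on $Z$ are exactly those of $\mathcal E=\bigoplus_i\mathcal E_i$. The map $\Omega\mapsto\Omega x$ is injective on $\mathcal E$ when $x$ is a smooth point of $Z$, and hence also for generic $x\in\C^d$. Since $L_i$ is generic with respect to the other pairs, no nonzero element of $\bigoplus_{j\ne i}\mathcal E_j$ annihilates $L_i$. The elements of $\mathcal E$ that annihilate $L_i$ are therefore exactly those of $\mathcal E_i$.

Now take $g_1,\dots,g_s$ generic on $Z$. As $s\le\binom{c+1}2-\kappa_i$, fact (F3) shows that each $(G,L_i)$ is admissible. Moreover, $\mathcal E_i\subset\mathcal Q(L_i)$ and $\dim\mathcal Eg_a=d-2$. This proves \eqref{eq:claim}.
\end{proof}

We can now finish the proof. Let $\mathcal R$ be the irreducible variety of symmetric matrices of rank at most $\ell$. Consider the map
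\[
(G,\{\delta_{ia}\},\{S_i\})\mapsto\Big(\sum_a\delta_{ia}g_a^2+S_i\Big)_{i\le N_0}
\qquad\text{on}\qquad(\C^d\setminus\{0\})^s\times\C^{sN_0}\times\mathcal R^{N_0}.
\]
At a generic point, a vector in the kernel of its differential is determined by its $G$-component, and this component satisfies \eqref{eq:flex}. By Lemma~\ref{lem:local}, the kernel consists of the $s$ rescaling directions. By (F2), the first $N_0$ covariances leave only finitely many inequivalent candidates $G'$.

Let $\mathcal X(G')$ be the Zariski closure of $\spn\{(g_a')^2\}+\mathcal R$. It is irreducible of dimension at most $s+\dim\mathcal R$. For the generic dictionary $G$, this dimension is attained, and the generic tangent space of $\mathcal X(G)$ is $\mathcal T(L)$ by (F1).

Suppose that $\mathcal X(G)\subset\mathcal X(G')$. By dimension, the two varieties are equal and the squares $(g_a')^2$ are independent. Then $\mathcal X(G)$ is invariant under translation by multiples of each $(g_a')^2$, so $(g_a')^2\in\mathcal T(L)$ for generic $L$. By Lemma~\ref{lem:onemore}, each $g_a'$ is parallel to an atom of $G$. Independence then shows that $G'$ is equivalent to $G$.

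For each of the finitely many false candidates, $\mathcal X(G)\cap\mathcal X(G')$ is thus a proper closed subset of $\mathcal X(G)$. The covariance of client $N_0+1$ avoids all these subsets for almost every choice of its parameters. Fubini's theorem completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:alg}}
A change of basis of $\R^d$ transforms $\ker K$ and $\spn G$ in the same way, so we may use the normal form \eqref{eq:normal}. Fix one group of clients. Define vectors in $\R^{2p+1}$ by $\lambda_a=((\Lambda_i)_{aa})_i$ and $\beta_{aj}=((B_i)_{ja})_i$, and consider
\[
\Theta:\ \big(\ext{p-1}\big)^s\to\big(\ext{p+1}\big)^\ell,\qquad
\Theta(\eta)_j=\sum_{a=1}^s\beta_{aj}\wedge\lambda_a\wedge\eta_a .
\]

\begin{lemma}[The kernel]\label{lem:kernel}
Suppose that $\Theta$ is surjective and all $\lambda_a$ are nonzero. Then $\ker K$ has dimension $m's-m\ell$. It consists of the tensors $\sum_{a\le s}\omega_a\otimes e_a$ such that
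\begin{equation}\label{eq:kernel}
\omega_a\in\lambda_a\wedge\ext{p-1}\ \ \text{for all }a,\qquad\sum_a\beta_{aj}\wedge\omega_a=0\ \ \text{for all }j .
\end{equation}
\end{lemma}
\begin{proof}
Let $\sum_a\omega_a\otimes e_a+\sum_j\xi_j\otimes e_{s+j}$ lie in $\ker K$. The $a$-th block equation is
\[
\lambda_a\wedge\omega_a+\sum_j\beta_{aj}\wedge\xi_j=0 .
\]
Wedge it with $\lambda_a\wedge\eta_a$ and sum over $a$. This gives $\sum_j\Theta(\eta)_j\wedge\xi_j=0$ for every $\eta$. The pairing of $\ext{p+1}$ with $\ext{p}$ is perfect and $\Theta$ is surjective, so all $\xi_j$ vanish. The block equations then reduce to \eqref{eq:kernel}. Each space $\lambda_a\wedge\ext{p-1}$ has dimension $m'$, and the last $m\ell$ equations are independent by surjectivity.
\end{proof}

\begin{lemma}[Surjectivity]\label{lem:onto}
If $s\ge(m/m')\max\{\ell,p\}+m'$, then $\Theta$ is generically surjective.
\end{lemma}
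\begin{proof}
Surjectivity is preserved when $\ell$ decreases, so assume $\ell\ge p$. We may work over $\C$. The image of $\Theta$ is a sum of $s$ generic members of the family
\[
U(\lambda,\beta)=\big\{(\beta_j\wedge\lambda\wedge\eta)_{j\le\ell}:\ \eta\in\ext{p-1}\big\}\subset\mathcal V:=\ext{p+1}\otimes\C^\ell .
\]
A $(p-1)$-vector whose wedge with each of $p$ independent vectors vanishes is zero. Applying this modulo $\lambda$ shows that a generic member has dimension $m'$. The family is parametrized by an irreducible variety and is equivariant under $\mathrm{GL}_{2p+1}\times\mathrm{GL}_\ell$, which acts irreducibly on $\mathcal V$.

For generic members $U_0,U_1,\dots$ of such a family, put $a_k=\dim\big(U_0\cap(U_1+\dots+U_k)\big)$. The stationarity lemma \citep[Lemma 3.2]{bc} states that $a_{k+1}=a_k>0$ implies $U_1+\dots+U_k=\mathcal V$.

Let $k_0$ be the largest index with $a_{k_0}=0$. Then $k_0+1$ generic members form a direct sum, so $k_0<m\ell/m'$. After $k_0$, the sequence increases strictly until it reaches $m'$. It is therefore stationary at $k_0+m'\le s$, and $s$ generic members span $\mathcal V$.
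\end{proof}

When Lemma~\ref{lem:kernel} applies, let $R\subset\R^s=\spn G$ be the smallest subspace with $\ker K\subset\ext{p}\otimes R$. The range of the matrix $M$ in Algorithm~\ref{alg} is the sum of the spaces $R$ of the $q$ groups. We must show that this sum is $\R^s$. This condition is Zariski open on the set where Lemma~\ref{lem:kernel} applies to every group, so one example suffices.

\smallskip
\textbf{Case (a).} Assign five atoms to each $j\le\ell$, disjointly, and set $\beta_{aj}=0$ unless $a$ is assigned to $j$. Number the five atoms of a given $j$ as $1,\dots,5$, and take
\[
(\lambda_1,\dots,\lambda_5)=(f_1,f_2,f_3,f_1,f_2),\qquad
(\beta_{1j},\dots,\beta_{5j})=(f,f,f,f_2,f_1),\qquad f=f_1+f_2+f_3 .
\]
The products $\beta_{aj}\wedge\lambda_a$ span $\ext{2}$, so $\Theta$ is surjective. The kernel contains $\sum_{a\le3}f_a\otimes e_a$ and $f_1\otimes e_4+f_2\otimes e_5$, so $e_1,\dots,e_5\in R$. For an unassigned atom, take any $\lambda_a\ne0$. Then $\lambda_a\otimes e_a\in\ker K$. Hence $R=\R^s$.

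\smallskip
\textbf{Case (b).} Lemma~\ref{lem:onto} applies. Let $\rho$ be the generic dimension of $R$. The projection of $R$ onto some set of $\rho$ coordinates is an isomorphism. A kernel element is determined by its components $\omega_a$ on that set, so $m'\rho\ge m's-m\ell$. By hypothesis, $q\rho\ge s$.

The parameter space is irreducible and invariant under permuting the atoms. So generically $R$ projects isomorphically onto \textit{every} set $S$ of $\rho$ coordinates. By \eqref{eq:kernel}, replacing $\beta_{aj}$ by $\beta_{aj}/\tau_a$ replaces $R$ by $\diag(\tau)R$. Take $\tau_a=1$ on $S$ and let $\tau_a\to0$ off $S$. Then $\diag(\tau)R$ converges to the coordinate subspace of $S$. Cover $\{1,\dots,s\}$ by $q$ such sets, and rescale the $q$ groups separately. For sufficiently small nonzero $\tau_a$, their spaces sum to $\R^s$.

\smallskip
In both cases, $M$ generically has range $\spn G$, and Step~\ref{st:eig} returns the atoms. For robustness, note that at the exact input each $K$ has exactly $m's-m\ell$ zero singular values, $M$ has rank exactly $s$, and the eigenvalues in Step~\ref{st:eig} are simple. The corresponding spectral projectors are therefore smooth functions of nearby inputs. The matrix $M$ depends only on the projectors of Step~\ref{st:kernel}, and the output depends only on the span of $Q$. Hence the output atoms are locally smooth functions of the covariances, up to order and sign. This gives \eqref{eq:stable}. \hfill$\square$

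\end{document}
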